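\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\inn}{\mathrm{int}\,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\title{A converse to Myers' theorem for coarse Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a closed connected manifold of dimension other than four has finite fundamental group if and only if it carries a Riemannian metric and a smooth elliptic diffusion with positive coarse Ricci curvature.
The diffusion is not required to be reversible, nor to be the Brownian motion of the metric, and it can be chosen to contract the $W_2$ distance.
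In dimension four the same holds after connected sum with sufficiently many copies of $S^2\times S^2$.
\end{abstract}

\section*{Introduction}

In \cite{V}, Veysseire carries the coarse Ricci curvature of Ollivier \cite{O} over to continuous time.
In his definition the distance and the process are chosen independently of each other, and one of his examples shows that this matters.
Brownian motion on the circle has curvature zero for the arc length, but positive curvature for the chordal distance.
No other diffusion has positive curvature for the arc length, and the reason is topological.
We ask here on which closed manifolds \emph{some} diffusion has positive curvature for \emph{some} Riemannian distance.

For the usual Ricci curvature, the basic restriction is the following one \cite{My}.

\begin{thm}[Myers]
A closed Riemannian manifold with positive Ricci curvature has finite fundamental group.
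\end{thm}

The converse is far from true.
The K3 surface and some exotic spheres do not even have positive scalar curvature \cite{Lic,Hi}.
Moreover, the fundamental group of a closed $n$-manifold with $\Ric\geq0$ has a nilpotent subgroup of index at most $C(n)$ \cite{KW}.
We show that for coarse Ricci curvature, outside dimension four, Myers' restriction is the only one.
All our diffusions have smooth coefficients.

\begin{thm}\label{main}
Let $M$ be a closed connected smooth manifold of dimension $n\neq4$.
The following are equivalent.
\begin{itemize}
\item[(i)] $\pi_1(M)$ is finite.
\item[(ii)] There are a Riemannian metric and a diffusion on $M$ whose coarse Ricci curvature (Definition \ref{curv}) is bounded below by a positive constant.
\item[(iii)] There are a Riemannian metric, an elliptic diffusion with semigroup $(P^t)$, and $K>0$ such that
$$W_2(\mu P^t,\nu P^t)\leq\nep^{-Kt}W_2(\mu,\nu)$$
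for all $t\geq0$ and all probability measures $\mu,\nu$.
\end{itemize}
If $n=4$, we still have (iii)$\Rightarrow$(ii)$\Rightarrow$(i), and (i) implies that (iii) holds on $M\#\ell(S^2\times S^2)$ for some $\ell\geq0$.
It holds on $M$ itself if $M$ has a Morse function without critical points of index $1$.
\end{thm}

\begin{cor}
For each $n\geq4$, every finite group is the fundamental group of a closed $n$-manifold satisfying (iii).
The K3 surface and all homotopy spheres of dimension $n\geq5$ satisfy (iii).
\end{cor}

Indeed, every finite group is the fundamental group of a closed $n$-manifold for $n\geq4$, and the K3 surface has a handle decomposition without $1$-handles \cite{GS}.

The implication (ii)$\Rightarrow$(i) is Ollivier's Bonnet--Myers argument \cite{O} on the universal cover; see also \cite{LiX} for Brownian motion with a drift.
The new statement is (i)$\Rightarrow$(iii).
The closest existence results we know concern the Bakry--\'Emery tensor, which is a more restrictive notion.
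Reiser and Tripaldi \cite{RT} make it positive on all closed simply connected spin $5$-manifolds, by surgery, and W.-Q.~Li \cite{LiW} treats homotopy spheres.
The curvature of a general diffusion for a given Riemannian distance was computed in \cite{V2}, and the choice of the distance is optimized for finite monotone chains in \cite{Sa}.
In the opposite direction, Elworthy and Rosenberg \cite{ER} showed that moment stability of a stochastic flow of diffeomorphisms forces homotopy groups to vanish, starting with $\pi_1$.
So the couplings behind Theorem \ref{main} cannot in general come from such flows.

Two questions are left open.
We do not know whether the summands $S^2\times S^2$ are needed, nor whether the diffusion can be taken reversible.
Nothing is claimed about the Bakry--\'Emery tensor.

The construction goes as follows.
The process follows a gradient flow down to a neighborhood of a graph.
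At the critical points of index at least $2$, a spherical noise keeps nearby paths from separating too much.
Near the graph the process waits for a long time.
Then, on rare occasions, it climbs above the $2$-handles and tosses a finite sequence of coins, which choose its way back.
Because $\pi_1(M)$ is finite, the coins can be coupled along the edges so that most edges come back collapsed to a point.
The metric is chosen last, as a Lyapunov function.

\section{Coarse Ricci curvature of diffusions: definition and examples}

A \emph{diffusion} on a closed manifold $M$ is the Markov process generated by $L=\sum_{i=1}^rV_i^2+V_0$, where the $V_i$ are smooth vector fields.
It is \emph{elliptic} if $V_1,\dots,V_r$ span every tangent space.
We write $P^t$ for its semigroup and $P^t_x$ for its law at time $t$ when it starts at $x$.

\begin{defi}[\cite{V}]\label{curv}
Given a distance $d$, the coarse Ricci curvature between two distinct points is
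$$\kappa(x,y)=\liminf_{t\to0}\frac{d(x,y)-W_1(P^t_x,P^t_y)}{t\,d(x,y)}.$$
\end{defi}

We use two facts from \cite{V}.
On a geodesic space, a bound $\kappa\geq K$ for all pairs closer than some fixed radius extends to all pairs.
For a strong Markov process with continuous paths on a Polish space, $\kappa\geq K$ implies $W_1(P^t_x,P^t_y)\leq\nep^{-Kt}d(x,y)$.

\begin{xpl}
Condition (ii) would not imply (i) if jumps were allowed: on any compact space, the process which jumps at rate $1$ to a fixed point has $\kappa=1$.
The chordal circle shows that non-geodesic distances must be excluded as well.
\end{xpl}

\noindent\textbf{Proof of (iii)$\Rightarrow$(ii)$\Rightarrow$(i):}
The first implication follows from $W_1\leq W_2$.
Assume $\kappa\geq K>0$, and lift the metric and the diffusion to the universal cover.
Fix $r$ smaller than a tenth of the injectivity radius, and take two points of the cover at distance less than $r$.
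Couple the projected paths so that their values at time $t$ are optimally coupled, and lift them.
The distance upstairs equals the distance downstairs, unless one of the paths moves by more than $r$.
That event has probability $O(t^4)$, and the lifted displacements have bounded second moments, so it contributes $o(t)$.
Thus $\kappa\geq K$ on the cover, first for close pairs and then for all pairs.
There we get
$$d(x,y)\leq\nep^{-K}d(x,y)+2\sup_zW_1(\delta_z,P^1_z).$$
The supremum is finite because $M$ is compact.
So the cover is bounded, and $\pi_1(M)$ is finite.$\square$

\medskip
To produce contraction we work with infinitesimal couplings, in the spirit of \cite{ELL}.
A vector field on $TM$ is \emph{linear} if it reads $V(x)\cdot\partial_x+(B(x)v)\cdot\partial_v$ in local coordinates.
We view functions on $M$, $1$-forms and fields of quadratic forms as functions on $TM$.
Fields of quadratic forms are simply called \emph{forms}, and strict inequalities between them refer to nonzero vectors.

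\begin{defi}
A \emph{lift} of $L$ is an operator $\Lf=\sum_iU_i^2+U_0$ on $TM$, with smooth linear vector fields $U_i$, such that $\Lf\varphi=L\varphi$ and $\Lf(\der\varphi)=\der(L\varphi)$ for every $\varphi\in C^\infty(M)$.
\end{defi}

By a partition of unity, it is enough that $\Lf$ has this shape locally over $M$.
A sum of lifts is a lift.
We denote by $v_t$ the process generated by $\Lf$ and by $X_t$ its base point.
Its law depends only on $\Lf$.
It solves a stochastic differential equation which is linear in $v$, so all its moments are bounded on bounded time intervals.
The semigroup $Q^tq(v)=\Mn_v[q(v_t)]$ preserves continuous forms and smooth forms, and it depends continuously on the $U_i$ \cite{Kun}.

Fix an auxiliary metric $g_0=|\cdot|^2$.
Since $|\Lf g_0|\leq Cg_0$, every stopping time $\tau$ satisfies
\begin{equation}\label{stop}
\Mn_v\left[|v_\tau|^2;\tau<\infty\right]\leq|v|^2+C\,\Mn_v\int_0^\tau|v_t|^2\der t.
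\end{equation}

\begin{xpl}
Let $\tilde V$ be the generator of the differential of the flow of $V$.
Then $\sum_i\tilde V_i^2+\tilde V_0$ is a lift, which we call the \emph{standard} one.
It makes sense even when $V_1,\dots,V_r$ are only defined up to sign.
\end{xpl}

\begin{xpl}\label{sph}
On an open subset of the Riemannian product $S^k\times\Rl^{n-k}$, let $L=a^2\Delta_S+F$.
Here $a$ is a smooth function, $F$ is a vector field, and $\Delta_S$ is the trace of the second covariant derivative over the sphere.
With $B$ a Brownian motion in the directions of the sphere, consider the covariant It\^o equations
$$\der X=\sqrt2\,a\,\der B+F\der t,\qquad\mathrm{D}v=\left(\nabla_vF-a^2\Ric(v)\right)\der t+\sqrt2\,\der a(v)\,\der B.$$
They define a lift, because Bochner's formula gives
$$\Lf(\der\varphi)=a^2(\Delta_S-\Ric)\der\varphi+2a\,\Delta_S\varphi\,\der a+\der(F\varphi)=\der(L\varphi).$$
This lift equals $\tilde F$ outside the support of $a$.
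For the product metric $g$, It\^o's formula gives
\begin{equation}\label{boch}
\tfrac12\Lf g(v)=g(\nabla_vF,v)-a^2\Ric(v,v)+k\,\der a(v)^2.
\end{equation}
\end{xpl}

The next lemma reduces (iii) to an estimate in which the metric plays no role.
Its first step is Datko's argument \cite{D}.

\begin{lem}\label{crit}
Suppose that some lift of some diffusion on $M$ satisfies $\Mn_v\int_0^\infty|v_t|^2\der t\leq C|v|^2$ for all $v$.
Then (iii) holds.
\end{lem}

\noindent\textbf{Proof:}
Put $u=\int_0^\infty Q^tg_0\,\der t$.
Since $\Lf g_0\geq-Cg_0$, we have $C^{-1}g_0\leq u\leq Cg_0$ after enlarging $C$.
The derivative of $Q^tu=\int_t^\infty Q^sg_0\,\der s$ is $-Q^tg_0\leq-C^{-1}Q^tu$.
Hence $Q^tg_0\leq C^2\nep^{-t/C}g_0$, and $Q^Tg_0<g_0$ for some $T$.

The form $g=\int_0^TQ^tg_0\,\der t$ is a smooth Riemannian metric, and $\Lf g=Q^Tg_0-g_0<0$.
By compactness, this inequality survives if we add to $\Lf$ a small multiple of a lift of an elliptic operator.
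So we may assume that $L$ is elliptic and that $\Lf g\leq-2Kg$ with $K>0$.

For smooth $\varphi$, the process $s\mapsto\der(P^{t-s}\varphi)(v_s)$ is a martingale.
Thus $\der(P^t\varphi)(v)=\Mn_v[\der\varphi(v_t)]$, and the Cauchy--Schwarz inequality gives
$$|\nabla P^t\varphi|_g^2\leq\nep^{-2Kt}P^t|\nabla\varphi|_g^2.$$
As $P^t$ has a smooth density, this extends to Lipschitz $\varphi$.
By Kuwada's duality theorem \cite{Ku}, this gradient estimate is equivalent to the $W_2$ estimate in (iii).$\square$

\section{Descending to a handlebody}

Let $f$ be a Morse function and let $F$ be a vector field with $Ff<0$ outside the critical points.
We always assume that near each critical point of index $k$ there are coordinates $(u,y)\in\Rl^k\times\Rl^{n-k}$ in which
$$f=\mathrm{const}-|u|^2+|y|^2,\qquad F=u\cdot\partial_u-y\cdot\partial_y.$$
Such a field exists \cite{Mi}.
The lifts we consider in this section will be equal to $\tilde F$ near the boundary of the slab $f^{-1}[a,b]$ under study, so this slab can only be left downwards.
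We call the slab \emph{tame} if its exit time $\sigma$ satisfies
$$\Mn_v\int_0^\sigma|v_t|^2\der t\leq C|v|^2$$
for all $v$ based in the slab.
By (\ref{stop}) and the strong Markov property, the union of two adjacent tame slabs is tame.

\begin{lem}\label{patch}
Suppose that a slab contains a single critical point $p$, which lies in its interior and has index $k\geq2$.
Then $\tilde F$ can be changed, over an arbitrarily small neighborhood of $p$, into a lift of a diffusion for which the slab is tame.
\end{lem}

\noindent\textbf{Proof:}
Identify $\Rl^k$ with the unit sphere minus its south pole.
The metric is $g_S=4|\der u|^2/(1+|u|^2)^2$ and the height is $z=(1-|u|^2)/(1+|u|^2)$.
The Lie derivative of $g_S$ along $u\cdot\partial_u$ is $2zg_S$.
Put $a_0=\sqrt{3(1+z)/(2k)}$, so that $|\nabla a_0|^2=3(1-z)/(8k)$.
Since $k\geq2$,
$$z-(k-1)a_0^2+k|\nabla a_0|^2\leq z-\tfrac34(1+z)+\tfrac38(1-z)=-\tfrac{3+z}8\leq-\tfrac14.$$
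Let $a=\zeta(a_0)$, where $\zeta$ is smooth, vanishes near $0$, satisfies $0\leq\zeta'\leq1$, and is uniformly close to the identity.
Then $a$ has compact support in $\Rl^k$ and satisfies the same inequality with $-\frac18$ in place of $-\frac14$.

Dilations preserve $F$.
After transporting $a$ and $g_S$ by one of them, we may assume that $a$ is supported in $\{|u|<\delta\}$, with $\delta$ as small as we like.
Let $\chi(y)$ be supported in $\{|y|<\delta\}$ and equal to $1$ near $0$.
We use the lift of $(a\chi)^2\Delta_S+F$ from Example \ref{sph}.
In the interior of $\{\chi=1\}$, formula (\ref{boch}) gives $\Lf g\leq-\frac14g$ for $g=g_S+|\der y|^2$.

Outside the box $D=\{|u|<\delta,|y|<\delta\}$ the motion is deterministic, and $f$ decreases at a rate bounded below.
So within a bounded time the path leaves the slab or meets $\bar D$.
In the second case we follow it until $|u|=2\delta$.
The coordinate $y$ decays exponentially, so after another bounded time it stays in the interior of $\{\chi=1\}$.
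From then on Dynkin's formula bounds the expected integral of $g(v_t)$.
When $|u|=2\delta$, we have $f\leq f(p)-3\delta^2<\inf_Df$.
The rest of the path in the slab is therefore deterministic and of bounded duration.
We combine these estimates by (\ref{stop}).$\square$

\medskip
This already proves the last assertion of Theorem \ref{main}.
If there is no critical point of index $1$, we make the critical values distinct and apply Lemma \ref{patch} to every critical point except the minimum.
Near the minimum $v_t$ decays exponentially, so Lemma \ref{crit} applies.

If $n\leq3$ and $\pi_1(M)$ is finite, then $M$ has a metric of constant positive curvature, by Perelman's theorem when $n=3$ \cite{MT}.
Its Brownian motion satisfies (iii) \cite{RS}.
\emph{From now on, $n\geq4$ and $G=\pi_1(M)$ is finite.}

\medskip
\noindent\textbf{The handlebody.}
Take a handle decomposition of $M$ with a single $0$-handle, the handles being attached in order of index.
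We may assume that there is at least one $1$-handle.
Let $H$ be the union of the handles of index $0$ and $1$.
It is determined by the number of handles and by its orientability.
So it is the product of a disc $D^2$ with an $(n-2)$-manifold $\Sigma$, which is itself a surface with boundary times a ball (all corners being rounded).

Choose a metric $h$ on $\Sigma$ which is a product on a collar of $\partial\Sigma$.
Choose a smooth convex function $\rho\geq0$ of the collar coordinate, with $\rho>1$ on $\partial\Sigma$ and $\rho=0$ exactly on the complement $\Sigma_0$ of a smaller open collar.
We identify $H$ with
$$\{(w,x)\in\Sigma\times\Rl^2:\rho(w)+|x|^2\leq1\},$$
and on this set we put
\begin{equation}\label{model}
F=-\nabla\rho(w)-x\cdot\partial_x.
\end{equation}
We also write $h$ for the form giving the squared length of the $\Sigma$-component of a vector, and we put $e=|\der x|^2$.
A \emph{$\Sigma$-vector} is a vector with no other component.
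The field $F$ points inwards on $\partial H$, its orbits tend to $\Sigma_0\times\{0\}$, and
\begin{equation}\label{inH}
\tilde Fh\leq0,\qquad\tilde Fe=-2e.
\end{equation}

Let $\Sigma_1=\{\rho\leq\frac12\}$.
For $w\in\Sigma_1$ and an angle $s$, write $(w,s)$ for the point $(w,\sqrt{1-\rho(w)}\,\nep^{is})$ of $\partial H$.
Put
$$A=\Sigma_1\times[-1,3],\qquad A_0=\Sigma_1\times[-1,1].$$
The set $A$ is a regular neighborhood of a graph in $\partial H$, and $\dim\partial H\geq3$.
By general position, we may assume that the $2$-handles are attached outside $A$.

\medskip
\noindent\textbf{The rest of the manifold.}
On $M\setminus\inn H$ we take a Morse function $f\geq0$ associated with the remaining handles, with $f^{-1}(0)=\partial H$ and with distinct critical values.
The critical points of index $2$ have values in $(0,1)$, and the others have values above $5$.
We extend $F$ as at the beginning of this section.
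We normalize it by $Ff=-1$ outside small neighborhoods of the critical points, in particular on $f^{-1}[1,5]$ and along the orbits going from level $5$ down to $A$.

Put $Y=f^{-1}(1)$.
The flow identifies $f^{-1}[1,5]$ with $Y\times[1,5]$, and it lets us regard $A$ and $A_0$ as subsets of $Y$.
Following the flow backwards also extends the coordinates $(w,x)$ to an open embedding of $\inn\Sigma\times\Rl^2$ in $M$, in which (\ref{model}) still holds.
For $w\in\Sigma_0$, $|s|\leq1$ and $0\leq f\leq5$, the point of level $f$ above $(w,s)$ is $(w,\nep^{f+is})$.

\section{Shrinking a graph by tossing coins}

An \emph{embedded graph} is a finite graph whose edges are smooth regular arcs parametrized by $[0,1]$, with no intersections except at the vertices.
We require that, in some chart around each vertex, the edges are distinct rays of a $2$-plane.
The \emph{velocity vectors} of the graph are the derivatives of its edges.
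Let $\Gamma\subset\inn\Sigma_0$ be an embedded bouquet of circles, with vertex $o$, of which $\Sigma_0$ is a regular neighborhood.
The map $\pi_1(\Gamma)\to G$ is onto.

\begin{lem}\label{retr}
There is a smooth map $r:\Sigma\to\Sigma$, with $r(\Sigma_0)\subset\Gamma$, which is a $C^1$ limit of diffeomorphisms obtained from isotopies supported in $\inn\Sigma_1$.
There is a constant $C_0$ such that every vector $v$ based in $\Sigma_0$ satisfies $\der r(v)=c\xi$ for some velocity vector $\xi$ of $\Gamma$ and some $c$ with $c^2\leq C_0h(v)$.
\end{lem}

\noindent\textbf{Proof:}
In the chart around $o$, consider the maps $y\mapsto(1-\lambda\chi(|y|))y$, where $\chi$ is a non-increasing cut-off function equal to $1$ near $0$.
They are diffeomorphisms for $0\leq\lambda<1$.
Their limit $c_0$ as $\lambda\to1$ maps $\Gamma$ to itself and collapses a ball $D$ to $o$.
The same formula in the normal directions of the edges, cut off near $o$, gives a limit $c_1$ which maps a thin neighborhood of $\Gamma$ into $\Gamma\cup D$.
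Move $\Sigma_0$ into this neighborhood by an isotopy, then apply $c_1$, then $c_0$.
This defines $r$.
The derivative of a smooth curve contained in $\Gamma$ is a multiple of a velocity vector, and the bound on $c$ follows by compactness.$\square$

\medskip
For each $z\in G$, fix a smooth loop $\gamma_z$ in $\inn\Sigma_0$, based at $o$, which represents $z$ and is constant near its ends.
We take $\gamma_1$ constant.
Let $\Lambda$ bound the speeds of these loops.
If the oriented edges of a graph are labelled by elements of $G$, we get a map from this graph to $\Sigma_0$ by running along $\gamma_z$ on each edge with label $z$.

The following lemma is where the finiteness of $G$ is used.

\begin{lem}\label{tower}
There are double covers $\cdots\to\Gamma_2\to\Gamma_1\to\Gamma_0=\Gamma$, not necessarily connected, and labellings of their edges, with the following properties.
The associated map $\phi_j:\Gamma_j\to\Sigma_0$ is homotopic in $M$ to the projection onto $\Gamma$.
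The number $N_j$ of edges of $\Gamma_j$ with a label other than $1$ satisfies $2^{-j}N_j\to0$.
\end{lem}

\noindent\textbf{Proof:}
Label each edge of $\Gamma$ by its class in $G$.
Given $\Gamma_j$, let $t$ be a most frequent label among those different from $1$.
(If there is none, take the trivial cover.)
Replace each vertex $u$ by two vertices $u_0$ and $u_1$.
An edge from $u$ to $u'$ is replaced by two edges $u_0u'_0$ and $u_1u'_1$ if its label is not $t$, and by two edges $u_0u'_1$ and $u_1u'_0$ if its label is $t$.

Compose $\phi_j$ with this covering, and then drag the image of each $u_1$ once around $\gamma_t$.
The two lifts of an edge with label $z\neq t$ get the labels $z$ and $t^{-1}zt$.
The two lifts of an edge with label $t$ get the labels $t^2$ and $1$.
Hence $N_{j+1}\leq(2-1/|G|)N_j$.$\square$

\medskip
We now realize these coverings by noise.

\begin{defi}
A \emph{program} is a smooth family $(V_t^2+Z_t)_{0\leq t\leq1}$ of operators on $Y$, where $Z_t$ is a vector field and $V_t$ is a vector field defined up to sign.
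Both must vanish on $A_0$, and for $t$ near $0$ and $1$.
Through its standard lift, a program acts on continuous forms on $Y$ by $Qq(v)=\Mn_v[q(v_1)]$.
\end{defi}

The form $Qq$ is again continuous.
Programs can be run one after the other, after rescaling time.
Every isotopy fixing $A_0$ gives a program.

\begin{lem}\label{coin}
Let $\Gamma'\subset Y\setminus A_0$ be an embedded graph and let $\Gamma''\to\Gamma'$ be a double cover.
Then $\Gamma''$ has an embedding in $Y\setminus A_0$, homotopic to the covering map, with the following property.
For every continuous form $q$ and every $\eta>0$, there is a program such that
$$Qq(\xi)\leq\tfrac12\left(q(\xi^+)+q(\xi^-)\right)+\eta$$
for each velocity vector $\xi$ of $\Gamma'$, where $\xi^\pm$ are the two velocity vectors of $\Gamma''$ above $\xi$.
\end{lem}

\noindent\textbf{Proof:}
Around each vertex, choose a small piece of hypersurface containing the edges.
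Join these pieces by bands along the edges.
The normal bundle of an edge has rank $n-2\geq2$, so we are free to give each band a half twist.
We thus get a hypersurface $N\supset\Gamma'$ whose unit normal bundle, restricted to $\Gamma'$, is the given double cover.
A tubular neighborhood of $N$ has coordinates $(p,s)$, with $p\in N$ and with $s\in(-2,2)$ defined up to sign.
We embed $\Gamma''$ as $\{p\in\Gamma',\ s=\pm\frac12\}$.

Let $\chi$ be a cut-off function on $N$, equal to $1$ near $\Gamma'$.
The program first runs $V^2$ for a unit time, where $V=\chi(p)\beta(s)\partial_s$, and $\beta\geq0$ is even and positive exactly on $(-1,1)$.
This field is defined up to sign.
The program then follows $Z=\chi(p)b(s)\partial_s$ for a time $T$.
Here $b$ is odd, supported in $[-1,1]$, positive on $(0,\frac12)$ and negative on $(\frac12,1)$.
This field is well defined.

Start from a velocity vector $\xi$.
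Since $\chi=1$ near its base point, neither $p$ nor the components of $\xi$ change.
After the first stage, $s$ has a symmetric law on $(-1,1)$ with no atom at $0$.
As $T\to\infty$, the final value of $s$ tends almost surely to $\pm\frac12$, each with probability $\frac12$.
We conclude by dominated convergence, which is uniform in $\xi$ because $q$ is continuous.$\square$

\medskip
Fix $k$ and $\eta_0>0$ such that
\begin{equation}\label{choice}
C_0\left(\eta_0^2+(\Lambda+\eta_0)^22^{-k}N_k\right)\leq\tfrac14.
\end{equation}
Embed $\Gamma_0$ in $Y$ as $\Gamma\times\{2\}\subset A$.
Then embed $\Gamma_1,\dots,\Gamma_k$ successively by Lemma \ref{coin}.
These embeddings do not depend on any form $q$.

The map $\phi_k$ is constant near the vertices.
Place very small copies of the vertex germs of $\Gamma_k\subset Y$ near the point $(o,2)\in\partial H$, and join them by a generic small perturbation of $(\phi_k,2)$.
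This gives an embedding
$$\iota:\Gamma_k\to\inn\Sigma_0\times(1,3)\subset\partial H,$$
homotopic to $(\phi_k,2)$.
Its $\Sigma$-component has speed at most $\eta_0$ on the edges labelled $1$, and at most $\Lambda+\eta_0$ on the others.

\begin{lem}\label{place}
If $n\geq5$, there is an isotopy of $Y$, fixing $A_0$, whose final map $\psi$ has the following property: for each $p\in\Gamma_k$, the orbit of $F$ starting at $\psi(p)$ reaches $\partial H$ at $\iota(p)$.

If $n=4$, the same is true after changing the slab $f^{-1}[0,1]$.
The new slab has only critical points of index $2$, it is unchanged over $A_0$, and the new manifold is $M\#\ell(S^2\times S^2)$ for some $\ell$.
\end{lem}

\noindent\textbf{Proof:}
By Lemmas \ref{tower} and \ref{coin}, the inclusion $\Gamma_k\subset Y$ and the map $\iota$ are homotopic in $M$.

Let $n\geq5$.
Since $\iota$ takes its values in $A$, we can view it as an embedding in $Y\setminus A_0$.
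The manifold $M$ is obtained from $Y\times[0,1]$ by attaching handles of index at least $3$ on one side and at least $n-2\geq3$ on the other.
Removing $A_0$, a neighborhood of a graph of codimension at least $3$, does not change $\pi_1(Y)$.
So $Y\setminus A_0$ is connected and $\pi_1(Y\setminus A_0)\to G$ is an isomorphism.
Our two embeddings are therefore homotopic in $Y\setminus A_0$.

Move small balls around the vertices along this homotopy, so as to match the germs.
Orientations cause no difficulty, since a planar germ is fixed by a reflection.
The corresponding edges are now homotopic with fixed ends.
As $\dim Y\geq4$, a generic homotopy between them is an isotopy, and it extends to an isotopy of $Y\setminus A_0$ with compact support.

Let $n=4$.
The manifold $E=\partial H\setminus A_0$ is an open $3$-dimensional handlebody, and $\pi_1(E)\to\pi_1(H)$ is an isomorphism.
So $\pi_1(E)\to G$ is onto, and its kernel is normally generated by the attaching circles of the $2$-handles.
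In general position, $\Gamma_k$ descends along $F$ to a graph in $E$.
We can slide an edge over a $2$-handle, along any path of $E$.
This is an isotopy in $Y\setminus A_0$, and it multiplies the descended edge by the corresponding conjugate of the attaching circle or of its inverse.
After finitely many slides, the descended graph is homotopic to $\iota$ in $E$.

After matching the vertex germs as above, we see that it differs from $\iota$ by isotopies of $E$ and by a finite number $\ell$ of crossing changes.
A crossing change is the effect of surgery on a $0$-framed Hopf link in a small ball, with one component encircling each strand \cite{Ha}.
The trace of this surgery is $(\partial H\times[0,1])\#(S^2\times S^2)$, and it consists of two $2$-handles \cite{GS}.
We insert these $\ell$ traces between $H$ and the rest of $M$.
Between them we insert product cobordisms in which the flow performs the isotopies.
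Nothing changes over $A_0$.
Finally we reparametrize $f$ and rescale $F$ to restore the normalizations.$\square$

\medskip
When $n=4$, we write $M$ for the new manifold from now on.
We apply Lemma \ref{patch} to all critical points of $f$.
We choose the neighborhoods so small that they miss $H$, the slab $f^{-1}[1,5]$, and the orbits going from $\psi(\Gamma_k)\cup A_0$ down to $\partial H$.
On $H$ we keep the lift $\tilde F$.
Let $\sigma$ be the hitting time of $H$, and put
\begin{equation}\label{qstar}
q_*(v)=\Mn_v\left[h(v_\sigma);\sigma<\infty\right].
\end{equation}
For the moment this is defined for $v$ based at a level at most $1$.
It is a bounded form, by tameness and (\ref{stop}).
It is continuous near $\psi(\Gamma_k)\cup A_0$, where the descent is deterministic.
So there is a continuous form $q$ on $Y$ such that $q\geq q_*$ on $TY$, with equality over $\psi(\Gamma_k)\cup A_0$.
In particular, $q=h$ on the $\Sigma$-vectors based in $\Sigma_0\times[-1,1]$.

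\begin{prop}\label{prog}
There is a program such that $Qq\leq\frac12h$ on the $\Sigma$-vectors based in $\Sigma_0\times\{2\}$.
\end{prop}

\noindent\textbf{Proof:}
We choose the stages from the last one to the first one.
The last stage is the isotopy of Lemma \ref{place}, and it turns $q$ into $q_k=\psi^*q$.
For a velocity vector $\xi$ of $\Gamma_k$, the number $q_k(\xi)$ is the squared speed of the $\Sigma$-component of $\iota$.
Indeed, the differential of the flow and that of the first hitting map differ by a multiple of $F$, and $F$ has no $\Sigma$-component over $\Sigma_0$.

For $j=k,\dots,1$, apply Lemma \ref{coin} to the covering $\Gamma_j\to\Gamma_{j-1}$ and the continuous form $q_j$.
Call the resulting form $q_{j-1}$.
Each velocity vector $\xi$ of $\Gamma_0$ has $2^k$ lifts to $\Gamma_k$, and at most $N_k$ of them lie on edges with a label other than $1$.
Hence
$$q_0(\xi)\leq\eta_0^2+(\Lambda+\eta_0)^22^{-k}N_k+k\eta.$$
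By (\ref{choice}), we have $C_0\,q_0(\xi)\leq\frac13$ if $\eta$ is small enough.
So $q_0(\der r(v))\leq\frac13h(v)$ for every $\Sigma$-vector $v$ based in $\Sigma_0\times\{2\}$.

The first stage is one of the isotopies of Lemma \ref{retr}, acting on $w$ and cut off in $s$ outside a neighborhood of $2$.
If its final map is close enough to $r$ in the $C^1$ topology, we get the bound $\frac12h$.$\square$

\section{$W_2$ contraction for finite fundamental groups}

\noindent\textbf{Proof of (i)$\Rightarrow$(iii) in Theorem \ref{main}:}
We first define the lift on the two remaining slabs, $f^{-1}[2,5]$ and $f^{-1}[1,2]$.
This gives an operator $\Lf^0$ for which $H$ is a trap.
We then add a small noise which lets the process out of $H$, and we check the hypothesis of Lemma \ref{crit}.
We write $x=(x_1,x_2)$, $R=\nep^3$ and $x_*=(R,0)$.

\medskip
\noindent\emph{The slab $f^{-1}[2,5]$.}
Let $\chi_1(w)$ and $\chi_2(x_2)$ be cut-off functions, equal to $1$ near $\Sigma_0$ and near $0$, with supports close to these sets.
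Define
$$V_1=\chi_1(w)\chi_2(x_2)\alpha(x_1)\partial_{x_1},\qquad V_2=\chi_1(w)\gamma(s,f)\partial_s.$$
The function $\alpha$ has compact support in $(\nep^2,\nep^5)$ and is positive on $[R,\nep^{9/2}]$.
We take the cut-offs narrow enough for $V_1$ to be supported in the interior of $A_0\times[2,5]$.
The field $V_2$ is written in the coordinates of $A\times[2,5]$.
The function $\gamma$ has compact support in $(-1,3)\times(4,5)$ and is positive on $[0,2]\times\{\frac92\}$.
On this slab we put
$$\Lf^0=\tilde F+\varepsilon(\tilde V_1^2+\tilde V_2^2).$$

For large $m$ we have $\tilde F(\nep^{mf}g_0)\leq-2\nep^{mf}g_0$ on the slab.
So for small $\varepsilon>0$ we have $\Lf^0(\nep^{mf}g_0)\leq-\nep^{mf}g_0$, and the slab is tame.
We fix such an $\varepsilon$, small enough that also $\varepsilon\tilde V_1^2e\leq\frac12e$ in the interior of $\{\chi_1\chi_2=1\}$.

Start from a nonzero $\Sigma$-vector at $(w,x_*)$, with $w\in\Sigma_0$.
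Within the slab, $w$ and the components of the vector do not change.
The pair $(s,f)$ is a diffusion whose law does not depend on $w$.
By tameness it reaches level $2$ almost surely, at some angle $S\in(-1,3)$.
We have
$$\Pb(S>1)>0$$
by the support theorem \cite{SV}.
Indeed, a controlled path can climb to level $\frac92$ using $V_1$, move quickly to $s=2$ using $V_2$, and then follow $F$.

\medskip
\noindent\emph{The slab $f^{-1}[1,2]$.}
Let $b(s)$ vanish outside $(1,3)$, be positive on $(1,2)$ and be negative on $(2,3)$.
Consider the program which follows $\chi_1(w)b(s)\partial_s$ for a long time and then runs the program of Proposition \ref{prog}.
We insert it in $Y\times[1,2]$, with $2-f$ as its time variable.
In other words, if this program is $(V_t^2+Z_t)$, then $\Lf^0$ is the standard lift of $F+V_{2-f}^2+Z_{2-f}$.
The slab is crossed in time at most $1$, so it is tame.
Vectors tangent to the levels of $f$ evolve exactly as in the program.

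The operator $\Lf^0$ is now a smooth lift on all of $M$, and $f^{-1}[0,\infty)$ is tame.
Formula (\ref{qstar}) defines a bounded form $q_*$ on $M$, equal to $h$ on $H$.

Let $v$ be a $\Sigma$-vector at $(w,x_*)$, with $w\in\Sigma_0$.
If $S\leq1$, the program does nothing.
If $S>1$, its first stage brings the angle as close to $2$ as we wish, and keeps $v$ a $\Sigma$-vector.
The form $Qq$ of Proposition \ref{prog} is continuous.
So, as the duration of the first stage tends to infinity, dominated convergence gives
$$q_*(v)\leq\left(\Pb(S\leq1)+\tfrac12\Pb(S>1)+o(1)\right)h(v),$$
uniformly in $v$.
We fix this duration so that, for some $\lambda<1$,
\begin{equation}\label{gain}
q_*<\lambda h\quad\text{on the $\Sigma$-vectors based in }\Sigma_0\times\{x_*\}.
\end{equation}

\medskip
\noindent\emph{Estimates at finite times.}
Choose a continuous Riemannian metric $g_1$ on $M$ such that
\begin{itemize}
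\item $g_1\geq h+e$ on $H$, with equality over $\Sigma_0\times\{0\}$;
\item $g_1>q_*$ at every point outside $\Sigma_0\times\{0\}$.
\end{itemize}
This is possible because $q_*$ is bounded and equals $h$ on $H$.
Let $Q_0^t$ be the semigroup of $\Lf^0$.

\begin{lem}\label{limit}
For each $p\in M$, there is a sequence of times $T\to\infty$ along which $Q_0^Tg_1$, restricted to $T_pM$, converges to a form which is at most $q_*$.
\end{lem}

\noindent\textbf{Proof of the Lemma:}
By tameness, the trace of the form $v\mapsto\Mn_v[g_1(v_T);\sigma>T]$ is an integrable function of $T$.
So this form tends to $0$ along a sequence.
After time $\sigma$, the path stays in $H$ and tends to $\Sigma_0\times\{0\}$.
By (\ref{inH}), $h(v_T)$ is non-increasing and $e(v_T)$ tends to $0$.
Thus $g_1(v_T)$ has a limit which is at most $h(v_\sigma)$.
It is dominated by $C|v_\sigma|^2$, which is integrable on $\{\sigma<\infty\}$.
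The lemma follows by dominated convergence.$\square$

\medskip
\noindent\textbf{End of the proof of Theorem \ref{main}:}
Let $\beta(x_1)$ have compact support, vanish for $x_1\leq-\frac12$, and be positive on $(-\frac12,R]$.
For $\theta>0$, put
$$V_3=\chi_1(w)\chi_2(x_2)\beta(x_1)\partial_{x_1},\qquad\Lf^\theta=\Lf^0+\theta\tilde V_3^2.$$
Let $Q^t_\theta$ be the corresponding semigroup.
For $0<c\leq\frac14$, consider the sets
\begin{align*}
B&=\{\rho\leq c,\ |x|\leq c\}\subset H,\\
D&=\{\rho\leq c,\ |x_2|\leq c,\ -\tfrac12\leq x_1\leq R\},\\
\Phi&=D\cap\{x_1=R\}.
\end{align*}
If $c$ is small, then $\chi_1\chi_2=1$ near $D$.
Moreover, the programs, $V_2$ and the noise at the critical points all vanish near $D$.
So over $D$,
$$\Lf^\theta=\tilde F+\varepsilon\tilde V_1^2+\theta\tilde V_3^2.$$
There the coordinates $w$ and $x_2$ follow the deterministic flow, and $x_1$ is an autonomous diffusion.
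A path starting in $B$ stays in $D$ until its hitting time $\tau$ of $\Phi$.

By (\ref{gain}), at each point of $\Sigma_0\times\{x_*\}$ we have $q_*<\lambda h+C_1e$ for some $C_1$.
By Lemma \ref{limit}, the same holds with $Q_0^Tg_1$ in place of $q_*$, for some $T\geq1$.
This is an open condition on the point and on $\theta$.
By compactness we can fix $c$ and $C_1$ so that, for all small $\theta$,
\begin{equation}\label{face}
Q_\theta^{T(p)}g_1\leq\lambda h+C_1e\quad\text{at every }p\in\Phi.
\end{equation}
Here $T(p)\geq1$ is a Borel function taking finitely many values.

The closure of $M\setminus B$ is compact and does not meet $\Sigma_0\times\{0\}$, so $q_*<g_1$ on it.
The same argument gives $\lambda'\in[\lambda,1)$ and a similar function $T'$ such that, for all small $\theta$,
\begin{equation}\label{out}
Q_\theta^{T'(p)}g_1\leq\lambda'g_1\quad\text{at every }p\notin B.
\end{equation}

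It remains to treat the points of $B$.
Let $u(x_1)$ be smooth and non-decreasing, equal to $1$ for $x_1\leq\frac12$, and equal to a constant $C_2\geq\max(1,C_1/\lambda)$ for $x_1\geq1$.
Over $D$ we have $\tilde F(ue)\leq-2ue$.
We also have $\varepsilon\tilde V_1^2(ue)\leq\frac12ue$, because $u$ is constant near the support of $\alpha$.
We now fix $\theta>0$ so small that (\ref{face}) and (\ref{out}) hold, and that
$$\Lf^\theta(ue)\leq-ue\quad\text{over }D.$$
We also require the drift of $x_1$ to be positive on $[-\frac12,-\frac14]$.

On $[-\frac14,R]$ the diffusion coefficient of $x_1$ is positive.
So for large $m$, the generator applied to $\nep^{mx_1}$ is positive on all of $[-\frac12,R]$.
Hence $\Mn[\tau]$ is bounded uniformly over starting points in $B$.
For $v$ based in $B$, Dynkin's formula and (\ref{inH}) give
$$C_2\,\Mn_v[e(v_\tau)]+\Mn_v\int_0^\tau e(v_t)\der t\leq e(v),\qquad h(v_t)\leq h(v)\quad\text{for }t\leq\tau.$$
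Put $\tau'=\tau+T(X_\tau)$.
By (\ref{face}) and the strong Markov property,
$$\Mn_v[g_1(v_{\tau'})]\leq\lambda h(v)+\frac{C_1}{C_2}e(v)\leq\lambda g_1(v).$$
For a starting point $p\notin B$, put $\tau'=T'(p)$.
We have now defined, measurably in the starting point, a finite stopping time $\tau'\geq1$ such that
$$\Mn_v[g_1(v_{\tau'})]\leq\lambda'g_1(v),\qquad\Mn_v\int_0^{\tau'}|v_t|^2\der t\leq Cg_1(v)$$
for all $v\in TM$.

As in the proof of the contraction theorem of \cite{V}, we chain these times, which depend on the starting point.
Since each of them is at least $1$, their partial sums tend to infinity, and the strong Markov property gives
$$\Mn_v\int_0^\infty|v_t|^2\der t\leq\frac{C}{1-\lambda'}\,g_1(v).$$
Lemma \ref{crit} now yields (iii), on the original manifold if $n\geq5$, and on its connected sum with $\ell$ copies of $S^2\times S^2$ if $n=4$.$\square$

\begin{thebibliography}{99}
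\bibitem{D} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970).
\bibitem{ELL} K. D. Elworthy, Y. Le Jan and X.-M. Li, \emph{On the geometry of diffusion operators and stochastic flows}, Lecture Notes in Math. 1720, Springer, 1999.
\bibitem{ER} K. D. Elworthy and S. Rosenberg, Homotopy and homology vanishing theorems and the stability of stochastic flows, \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{GS} R. Gompf and A. Stipsicz, \emph{4-manifolds and Kirby calculus}, Amer. Math. Soc., 1999.
\bibitem{Ha} K. Habiro, Claspers and finite type invariants of links, \emph{Geom. Topol.} 4 (2000).
\bibitem{Hi} N. Hitchin, Harmonic spinors, \emph{Adv. Math.} 14 (1974).
\bibitem{KW} V. Kapovitch and B. Wilking, Structure of fundamental groups of manifolds with Ricci curvature bounded below, arXiv:1105.5955.
\bibitem{Kun} H. Kunita, \emph{Stochastic flows and stochastic differential equations}, Cambridge Univ. Press, 1990.
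\bibitem{Ku} K. Kuwada, Duality on gradient estimates and Wasserstein controls, \emph{J. Funct. Anal.} 258 (2010).
\bibitem{LiW} W.-Q. Li, Positive Bakry--\'Emery Ricci curvature on homotopy spheres, arXiv:2608.24394.
\bibitem{LiX} X.-M. Li, On extensions of Myers' theorem, \emph{Bull. London Math. Soc.} 27 (1995).
\bibitem{Lic} A. Lichnerowicz, Spineurs harmoniques, \emph{C. R. Acad. Sci. Paris} 257 (1963).
\bibitem{Mi} J. Milnor, \emph{Lectures on the h-cobordism theorem}, Princeton Univ. Press, 1965.
\bibitem{MT} J. Morgan and G. Tian, \emph{Ricci flow and the Poincar\'e conjecture}, Amer. Math. Soc., 2007.
\bib
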